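# The Gambler's Ruin Bandit with a State-Dependent Terminal Action Has Minimax Regret $\Theta(T^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gambler's Ruin Bandit Problem (GRBP) of Akbarzadeh and Tekin, a learner repeatedly chooses between continuing a random walk and taking a terminal action, whose success probability is the same in all states. Their regret bounds are logarithmic in one parameter region and constant in the other. We determine how much of this survives when the success probability is only known to be nondecreasing in the state. Bounded regret is lost on the very instances that had it, and the coefficient of $\log T$ can be exponential in the number of states $G$. For large $G$, a spread $v$ in the success probabilities forces regret of order $v^{1/3}T^{2/3}$, even when the walk is known. We then give an algorithm with regret $O(T^{2/3})$ for every unknown birth–death walk, initial distribution and number of states, with a universal constant. Hence, for $G\ge T^{1/3}$, the minimax regret is $\Theta(T^{2/3})$, with no logarithmic gap.

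## I. Introduction

Many sequential decision problems require several actions before any reward is seen. Akbarzadeh and Tekin [1] introduced the GRBP as a bandit model of this kind. Each round takes place on a line of states between a dead-end and a goal. A continuation action $C$ moves the state one step up or down. A terminal action $F$ ends the round, at the goal with probability $p^F$. They show that one of two threshold policies is optimal. Their algorithm has bounded regret when the optimal policy uses $F$ (the *no-exploration region*) and logarithmic regret otherwise.

In their application, the states are stages of a cancer, $C$ is chemotherapy and $F$ is surgery. The model thus assumes that surgery succeeds equally often at every stage. A natural weaker assumption is that it succeeds at least as often in a healthier patient. We call the resulting problem the *monotone GRBP*, and we let the step probabilities of the walk depend on the state too.

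We ask how far the guarantees of [1] can be strengthened to cover this model. They fail under arbitrarily small monotone perturbations. Yet the worst-case regret stays bounded as $G$ grows, although there are about $3G$ unknown parameters and no bound on the expected length of a round.

Our contributions are the following.

- On the no-exploration instances of [1], every learner that is consistent for the monotone GRBP has at least logarithmic regret. The coefficient is exponential in $G$ when the walk drifts downward (Theorem 1).
- Near these instances we construct families that force regret of order $v^{1/3}T^{2/3}$ (Theorem 2).
- We show that $3K$ states, read off $K$ sample paths, support a policy that is $O(1/K)$-optimal in expectation. They are found without ever taking $F$ (Theorem 3).
- We use these states to attain regret $O(T^{2/3})$ on all monotone instances, which matches the lower bound (Theorem 4).

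Section II reviews related work and Section III sets up the problem. Section IV proves the lower bounds. Section V describes near-optimal policies, and Section VI presents and analyzes the algorithm. Section VII concludes.

## II. Related Work

### A. Gambler's Ruin and Optimal Stopping

With known parameters, a round is an optimal stopping problem. Its value is a concave majorant in the natural scale of the walk [2], [3]. We use this classical fact, and also the idea of splitting a Brownian path at its maximum [4].

Christensen, Dexheimer and Strauch [5] learn a stopping threshold for an ergodic diffusion with an unknown regular drift and a given payoff. Here the payoff is unknown and is sampled only where the learner stops, and optimal policies need not be thresholds. Regret bounds for repeated prophet problems [6], [7] grow polynomially with the number of stages.

### B. MDPs

Horizon-free bounds for tabular Markov decision processes (MDPs) are polynomial in the number of states [8], so they say nothing when $G\ge T$. The closest result without this dependence is due to Anselmi, Gaujal and Rebuffi [9]. For a family of birth–death queues with a concentrated stationary law, their leading term does not depend on the number of states, but their lower-order term does. Our upper bound has no such term and makes no assumption on the drift.

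### C. Multi-armed Bandits

Bounded regret in structured bandits is studied in [10]. Theorem 1 uses the change of measure of Lai and Robbins [11], in the form given in [12]. Theorem 2 adapts the hidden-arm argument of [13] and Assouad's hypercube argument [14].

The exponent $2/3$ has the same origin as in the posted-price problem of Kleinberg and Leighton [15], where monotonicity limits the number of effective arms. In that problem a suitable grid is known in advance. Here it depends on an unknown walk and an unknown initial distribution, and finding it is the main difficulty. Our index is a version of MOSS [16], and Lemma 4 uses the standard chaining method [17].

## III. Problem Formulation

### A. Definition of the Monotone GRBP

The states are $\mathcal S=\{0,1,\dots,G\}$. The dead-end $D=0$ and the goal $G$ are terminal. Each round starts at a non-terminal state drawn independently from a distribution $q$. In a non-terminal state $s$ there are two actions:

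- $C$ leads to $s+1$ with probability $p_s\in(0,1)$, and to $s-1$ otherwise.
- $F$ leads to $G$ with probability $f(s)$, and to $D$ otherwise.

A round ends at a terminal state and pays $1$ if that state is $G$. We set $f(D)=0$ and $f(G)=1$. An instance is *monotone* if $f$ is nondecreasing.

The instances of [1] are *homogeneous*: $p_s=p^C$ and $f(s)=p^F\in(0,1)$ at all non-terminal states. With $r=(1-p^C)/p^C$, their no-exploration region is
$$p^F\ge (1+r+\dots+r^{G-1})^{-1}.$$
If $p^C\le 1/2$, this holds for every $G\ge 1/p^F$.

### B. Value Functions and the Natural Scale

A *free path* $X_0,X_1,\dots$ is the trajectory of a round in which only $C$ is taken. Let $\phi(s)$ be the probability that a free path from $s$ ends at $G$. The function $\phi$ increases strictly from $0$ to $1$, and $\phi(X_t)$ is a martingale. A function $W$ on $\mathcal S$ is concave in the coordinate $\phi$ exactly when
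$$W(s)\ge p_sW(s+1)+(1-p_s)W(s-1),\qquad 0<s<G. \tag{1}$$

We identify a stationary policy with a set $A\subseteq\mathcal S$ containing $D$ and $G$. The policy takes $F$ at the non-terminal states of $A$ and takes $C$ elsewhere. Let $X_A$ be the first point of $A$ on a free path. Define
$$V^A(s)=\mathbb E[f(X_A)\mid X_0=s],\qquad V^A=\sum_s q(s)V^A(s).$$
The optimal values are $V^*(s)$ and $V^*$, and $\Delta_A=V^*-V^A$.

**Lemma 1** (classical [2]). *Let $\{D,G\}\subseteq Z\subseteq\mathcal S$, and let $V_Z$ be the least concave majorant of $f|_Z$ in the coordinate $\phi$. Then $V_Z(s)$ is the best value from $s$ among strategies that take $F$ only in $Z$. The contact set $\{z\in Z:V_Z(z)=f(z)\}$ attains this value for all $s$.*

*Proof.* The process $V_Z(X_t)$ is a bounded supermartingale, which gives the upper bound. Between consecutive contact points $V_Z$ is affine in $\phi$. The process stopped on the contact set is therefore a martingale. ∎

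Since $V_Z$ is concave and $V_Z\le 1=V_Z(G)$, it is nondecreasing.

### C. Online Learning and Regret

A learner observes all transitions. It may randomize and may adapt within a round. Its regret $R(T)$ is $TV^*$ minus its expected reward in $T$ rounds. Define the nonnegative gaps
$$\Delta(s,F)=V^*(s)-f(s),\qquad \Delta(s,C)=V^*(s)-p_sV^*(s+1)-(1-p_s)V^*(s-1).$$
Rounds have finite expected length, so telescoping gives
$$R(T)=\mathbb E\Big[\sum \Delta(\text{state},\text{action})\Big], \tag{2}$$
where the sum runs over all actions taken.

Let $N_s$ count the selections of $F$ at $s$, and let $\mathrm{kl}$ be the Bernoulli divergence. If two instances differ only in $f$, the laws $P,P'$ of the interaction satisfy
$$\mathrm{KL}(P,P')=\sum_s\mathbb E[N_s]\,\mathrm{kl}(f(s),f'(s)) \tag{3}$$
by the chain rule. The other standard inequalities we need are listed in the Appendix.

## IV. Lower Bounds on the Regret

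The first theorem shows that the bounded regret in [1] depends on knowing that $f$ is constant.

**Theorem 1.** *Take a homogeneous instance in the no-exploration region, with $G\ge3$ and $q(1)<1$. Suppose a learner has regret $o(T^\alpha)$, for all $\alpha>0$, on every monotone instance with the same walk and the same $q$. Then, on the homogeneous instance,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ p^F\,(r+r^2+\dots+r^{G-2}).$$

*Proof.* By [1, Lemma 2 and Theorem 2], it is optimal to take $F$ only in state $1$, and
$$V^*(2)=p^F+\Delta,\qquad \Delta=\frac{1-p^F}{1+r+\dots+r^{G-2}}.$$
Let $N=\sum_{s\ge2}N_s$. By (2), $R(T)\ge\Delta\,\mathbb EN$.

Fix $u\in(p^F+\Delta,1)$. Define a monotone alternative by $f'(1)=p^F$ and $f'(s)=u$ for $2\le s<G$. In the alternative, $C$ is optimal at every $s>2$, because continuing until $\{2,G\}$ yields more than $u$. If $C$ were also optimal at $2$, some optimal policy would never take $F$ above state $1$. Its value at $2$ would be at most $V^*(2)<u$, which is impossible. So $C$ has a positive gap at state $2$ in the alternative.

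Let $N'$ count the rounds in which $C$ is taken at state $2$. By (2), $\mathbb E'N'=o(T^\alpha)$.

A round that starts above state $1$ and moves only downward is counted in $N$ or in $N'$. Hence $N+N'$ stochastically dominates a binomial variable with parameters $T$ and $c_0=(1-q(1))(1-p^C)^G$. Let $\mathcal E=\{N'\ge c_0T/4\}$. Since $\mathbb EN=o(T)$, we have $P(\mathcal E)\to1$. Markov's inequality gives $P'(\mathcal E)=o(T^{\alpha-1})$.

By (3) and (A1),
$$\mathbb E[N]\,\mathrm{kl}(p^F,u)\ge(1-\alpha-o(1))\log T.$$
Let $\alpha\downarrow0$ and $u\downarrow p^F+\Delta$. By (A2),
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\Delta}{\mathrm{kl}(p^F,p^F+\Delta)}\ge\frac{p^F(1-p^F-\Delta)}{\Delta}.$$
The last expression is the stated bound. ∎

The next theorem applies to every learner and to arbitrarily small perturbations.

**Theorem 2.** *Fix $p^C\in(0,1/2]$ and $p^F\in(0,1)$. There are $c,n_0>0$, depending only on these two numbers, with the following property. Let $0<v\le(1-p^F)/4$ and $\min\{vG,v^2T\}\ge n_0$. Then there is a $q$ such that every learner, even one that knows $p^C,p^F,v,q$ and $T$, has*
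$$R(T)\ \ge\ c\,\min\{v^{1/3}T^{2/3},\ \sqrt{vGT}\}$$
*on some monotone instance with $p_s=p^C$ and $p^F\le f(s)\le p^F+v$ for $0<s<G$.*

*Proof.* Put
$$k=\big\lfloor\min\{(v^2T)^{1/3},\,vG/4\}\big\rfloor,\qquad \varepsilon=c_1\sqrt{k/T},$$
so that $\varepsilon\le c_1v/k$. We take $c_1$ small and $n_0$ large, depending only on $p^C$ and $p^F$. In particular, $k\ge8$. It suffices to prove regret at least $\varepsilon T/4$.

All non-terminal values of $f$ will lie in $[p^F,(1+p^F)/2]$. By (A2), two such values at distance at most $2\varepsilon$ have divergence at most $c_2\varepsilon^2$, where $c_2$ depends only on $p^F$.

**Case (i): $r=1$.** Let $\eta=(1-p^F)/(G-1)$. Set $W(0)=0$ and $W(s)=p^F+\eta(s-1)$ for $s\ge1$. For large $n_0$ we have $\eta\le p^F$, so $W$ satisfies (1).

Let $d=\lfloor vG/(4k)\rfloor$, let $s_i=1+id$ for $0\le i\le k$, and let $s_{k+1}=G$. Block $i$ consists of the states $s_i\le s<s_{i+1}$. Let $f_0$ equal $W(s_i)$ on block $i$. For $1\le i\le k$, obtain $f_i$ from $f_0$ by adding $\varepsilon$ on block $i$.

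Each $f_i$ is monotone, because $d\eta\ge(1-p^F)v/(8k)\ge\varepsilon$. It has the required range, because $kd\eta\le v/2$.

Start every round at $x=\lfloor G/2\rfloor\ge s_k$. Under $f_i$, continuing until $\{s_i,G\}$ has value
$$W(x)+\varepsilon\,\frac{G-x}{G-s_i}\ \ge\ W(x)+\frac\varepsilon2 .$$
Let $M_i$ count the selections of $F$ in block $i$. We have $f_i\le W$ outside this block and $f_i\le W+\varepsilon$ inside it. By (1), the learner's expected reward is at most $TW(x)+\varepsilon\mathbb E_iM_i$. Its regret under $f_i$ therefore satisfies
$$R_i(T)\ge\varepsilon\,(T/2-\mathbb E_iM_i). \tag{4}$$

Since $\sum_iM_i\le T$, equation (3), Pinsker's inequality and Jensen's inequality give
$$\frac1k\sum_{i=1}^k\mathbb E_iM_i\le\frac Tk+T\sqrt{\frac{c_2\varepsilon^2T}{2k}}\le\frac T4. \tag{5}$$
Hence $R_i(T)\ge\varepsilon T/4$ for some $i$.

**Case (ii): $r>1$.** Write $p=p^C$, $n=2k+1\le vG$ and $\eta=v/n$. Set $W(0)=0$, $W(G)=1$ and $W(s)=p^F+\eta s$ for $1\le s\le n$. Between $n$ and $G$, interpolate affinely in $\phi$.

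Inequality (1) holds for $s<n$ because $p<1/2$, and it holds with equality for $s>n$. It holds at $n$ because, for large $G$,
$$W(n+1)-W(n)\le r^{-(G-n-1)}\le 1/G\le\eta .$$

For $\sigma\in\{-1,1\}^k$, let $f_\sigma=W$ at the odd states up to $n$, and let $f_\sigma(s)=W(n)$ for $n<s<G$. At the remaining states put
$$f_\sigma(2i)=W(2i-1)+2p\eta+\sigma_i\varepsilon,\qquad 1\le i\le k.$$
For small $c_1$ we have $\varepsilon\le\eta\min\{2p,1-2p\}$. Then $f_\sigma$ is monotone, has the required range and is at most $W$.

By Lemma 1, $V^*=W$ at the odd states up to $n$. Continuing from $2i$ is thus worth $W(2i-1)+2p\eta$. The optimal action at $2i$ is $F$ if $\sigma_i=1$ and $C$ if $\sigma_i=-1$. The other action has gap $\varepsilon$.

Let $q$ be uniform on $\{2,4,\dots,2k\}$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. In a round that starts at $2i$, the first action is a test between $\sigma$ and $\sigma^i$. Its two error probabilities sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^i})$. By (3) and Pinsker's inequality, for every $\sigma$,
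$$\frac1k\sum_{i=1}^k\mathrm{TV}(P_\sigma,P_{\sigma^i})\le\sqrt{\frac{c_2\varepsilon^2T}{2k}}\le\frac12 .$$
On average over $\sigma$, the first action of each round is therefore wrong with probability at least $1/4$. By (2), some $\sigma$ has regret at least $\varepsilon T/4$. ∎

Case (ii) also shows that the threshold structure is lost: its $2^k$ instances require $2^k$ different optimal policies.

Without monotonicity, no sublinear bound can hold uniformly in $G$. In Case (i), take $p^F=1/4$ and $k=\lfloor G/4\rfloor$. Let $f_0=1/4$ at all non-terminal states, and let $f_i$ raise the single value at state $i$ to $3/4$. Then (4) holds with $\varepsilon$ replaced by $3/4-W(i)\ge1/4$. The conclusion of (5) holds once $G$ exceeds a large constant times $T$. The regret is then at least $T/16$ for some $i$.

## V. Form of a Near-Optimal Policy

From now on we name each state by its coordinate $\phi(s)$. Thus $\mathcal S\subset[0,1]$, $D=0$ and $G=1$. A free path from $x\in(a,b)$ reaches $b$ before $a$ with probability $(x-a)/(b-a)$. These coordinates appear only in the analysis, and the learner uses only the order of the states. The symbol $\lesssim$ hides a universal constant.

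**Definition 1.** Given a free path, define states $M$ and $L$ as follows.

- If the path ends at $D$, let $M$ be its highest state. Choose one of the visits to $M$ uniformly at random. Let $L$ be the lowest state up to that visit.
- If the path ends at $G$, let $L$ be its lowest state. Choose one of the visits to $L$ uniformly at random. Let $M$ be the highest state up to that visit.

The *markers* of the path are $X_0$, $M$ and the state $L^-$ immediately below $L$. A *$K$-skeleton* $Z$ consists of $D$, $G$ and the markers of $K$ independent free paths.

Write $o(x)=x/(1-x)$, and define
$$\kappa(x,y)=\min\Big\{\frac{o(x)}{y^2},\ \frac1{o(x)(1-y)^2}\Big\},\qquad \mu(dy)=\sum_xq(x)\kappa(x,y)\,dy .$$
The first expression is the smaller one when $y\ge x$, and the second when $y\le x$. Each $\kappa(x,\cdot)$ has integral $2$ over $(0,1)$. For a state $e$, let $\bar e$ be the smallest point of $Z$ that is at least $e$.

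**Lemma 2.** *For every state $e$, $\ \mathbb E\,\mu([e,\bar e))\le6/K$.*

*Proof.* Run a Brownian motion from $x$ until it reaches $\{0,1\}$. Record a state whenever the motion reaches one that differs from the last recorded state. The record is a free path from $x$.

If the motion exits at $0$, let $Y^+$ be its maximum and let $Y^-$ be its minimum before that maximum. If it exits at $1$, let $Y^-$ be its minimum and let $Y^+$ be its maximum before that minimum.

Condition on a free path that ends at $0$. The Brownian pieces between recording times are then independent. Those starting at $M$ all end one state below $M$, so they are identically distributed, and their maxima have no atoms. The overall maximum therefore lies in a uniformly chosen one of them. The case of exit at $1$ is symmetric. We may thus realize the random choice in Definition 1 so that $M$ and $L^-$ are almost surely $Y^+$ and $Y^-$ rounded down to $\mathcal S$.

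Let $y<x<u<1$. By the strong Markov property at the first visit to $y$,
$$\Pr(\text{exit at }0,\ Y^+\in du,\ Y^->y)=\frac{x-y}{(u-y)^2}\cdot\frac{u-y}{u}\,du .$$
Differentiating in $y$, exit at $0$ contributes
$$\int_x^1\frac{u-x}{u(u-y)^2}\,du\ \ge\int_x^1\frac{u-x}{u^3}\,du=\frac{(1-x)^2}{2x}$$
to the density of $Y^-$ at $y$. Exit at $1$ contributes $(1-x)/(1-y)^2$. The sum is at least
$$\kappa(x,y)\big[x+(1-x)^3/2\big]\ge\kappa(x,y)/3 .$$
By symmetry, $Y^+$ has density at least $\kappa(x,y)/3$ at every $y>x$.

It follows that, for states $e<z$, one path has a marker in $[e,z)$ with probability at least $\mu([e,z))/6$. Apply this to the smallest $z$ with $\mu([e,z))>t$, if there is one. This gives
$$\Pr\big(\mu([e,\bar e))>t\big)\le e^{-Kt/6}.$$
Integrating over $t$ proves the lemma. ∎

We measure the width of an interval by
$$\omega(a,b)=\frac{b-a}{b(1-a)}=1-\frac{o(a)}{o(b)}\in(0,1].$$
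This quantity does not decrease when the interval is enlarged.

**Theorem 3.** *For every monotone instance, a $K$-skeleton satisfies*
$$\mathbb E\Big[\min_{A\subseteq Z}\Delta_A\Big]\le\frac{217}{K}.$$

*Proof.* By Lemma 1, we must bound the expectation of $\sum_xq(x)\,(V^*(x)-V_Z(x))$.

Let $\underline x$ be the largest point of $Z$ not above $x$, and put $\delta(x)=f(x)-f(\underline x)$. Draw $x$ from $q$ independently of $Z$, and fix $\theta\in[0,1)$. Consider $x$ together with the $K$ sampled initial states. If $f(\underline x)\le\theta<f(x)$, then $x$ is the unique smallest of those that have $f>\theta$. By exchangeability, this has probability at most $1/(K+1)$. Integrating over $\theta$ gives
$$\mathbb E\sum_xq(x)\delta(x)\le1/K. \tag{6}$$
We always have $V_Z(x)\ge f(\underline x)$. So the loss at a contact point $x$ of $V^*$ is at most $\delta(x)$.

Now let $x$ lie strictly between consecutive contact points $a<b$ of $V^*$. Let $\lambda\ge0$ be the slope of $V^*$ on $[a,b]$.

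If $\bar a\le x$, continue until $\{\bar a,\bar b\}$. Since $f(\bar a)\ge f(a)$ and $f(\bar b)\ge f(b)$, comparison with the line through $(a,f(a))$ and $(b,f(b))$ gives
$$V^*(x)-V_Z(x)\le\lambda\Big[(\bar a-a)\frac{1-x}{1-\bar a}+(\bar b-b)\frac{x}{\bar b}\Big].$$
Here the two fractions are upper bounds on the two exit probabilities. The bracket equals
$$x(1-a)\int_a^{\bar a}\kappa(x,y)\,dy+b(1-x)\int_b^{\bar b}\kappa(x,y)\,dy .$$

If $\bar a>x$, use $V_Z(x)\ge f(a)-\delta(x)$ instead. The loss is at most $\delta(x)+\lambda(x-a)$, and $x-a=x(1-a)\int_a^x\kappa(x,y)\,dy$. In both cases,
$$V^*(x)-V_Z(x)\le\delta(x)+\lambda\, b(1-a)\Big(\int_a^{\bar a}+\int_b^{\bar b}\Big)\kappa(x,y)\,dy. \tag{7}$$
It remains to average the last term over $x$ and $Z$.

**Case (i): $\omega(a,b)\ge1/2$.** Here $\lambda b(1-a)\le2(f(b)-f(a))$. By Lemma 2, the states in $(a,b)$ contribute at most $24(f(b)-f(a))/K$. All such intervals together contribute at most $24/K$.

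**Case (ii): $\omega(a,b)<1/2$.** Here $b(1-a)\le2a(1-b)\le2x(1-x)$. For $j\in\mathbb Z$, let
$$I_j=\{y:2^j\le o(y)<2^{j+1}\},$$
and let $d_j$ be the increase of the concave function $V^*$ over $I_j$. Then $\sum_jd_j\le1$.

Suppose $x\in I_j$. The interval $I_{j-1}$ lies to the left of $x$, and its length is
$$\frac{2^{j-1}}{(1+2^j)(1+2^{j-1})}\ge \frac{x(1-x)}4 .$$
Concavity therefore gives $\lambda b(1-a)\le8d_{j-1}$.

Moreover, $\kappa(x',\cdot)\ge\kappa(x,\cdot)/2$ for all $x'\in I_j$. Hence $q(I_j)\kappa(x,y)\,dy\le2\mu(dy)$. By Lemma 2, the states of $I_j$ that fall under this case contribute at most $8d_{j-1}\cdot24/K$. The sum over $j$ is at most $192/K$.

Adding (6) and the two cases gives $217/K$. ∎

## VI. A Learning Algorithm and Its Regret

### A. Optimistic Stopping on a Sampled Skeleton

The algorithm, which we call OSSS, builds a skeleton and stores a second sample of free paths. It then chooses policies by replaying the stored paths with optimistic estimates of $f$.

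Let $K=2^J$, where $J\ge1$ is the smallest integer with $K\ge T^{1/3}$. Suppose $F$ has been taken $n$ times at a non-terminal state $z$. The index of $z$ is $U_z(0)=1$ if $n=0$, and otherwise
$$U_z(n)=\min\Big\{1,\ \hat f_{z,i}+\sqrt{(2J-i)_+/2^i}\Big\},\qquad 2^i\le n<2^{i+1}.$$
Here $\hat f_{z,i}$ is the mean of the first $2^i$ outcomes at $z$. Let $U^\rho(z)$ be the index at the start of round $\rho$, with $U^\rho(D)=0$ and $U^\rho(G)=1$.

**Algorithm 1: OSSS** (halted after $T$ rounds)

1. Play $K$ free paths and form their skeleton $Z$.
2. Play $K^2$ further free paths. Write $\hat P$ and $\hat E$ for their empirical law and mean.
3. In each later round $\rho$, play a policy $A_\rho\subseteq Z$ that maximizes $\hat E\,U^\rho(X_A)$.

For states $a<b$, define the path events
$$E_{ab}=\{a<X_0<b\text{ and the path reaches }a\text{ before }b\},\qquad H_{ab}=\{X_0>a\}\setminus E_{ab}.$$
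If $a<b$ are consecutive in $A$, then $H_{ab}=\{X_A\ge b\}$. Hence, for every $g$ with $g(D)=0$,
$$g(X_A)=\sum_{a<b\text{ consecutive in }A}(g(b)-g(a))\,\mathbb I(H_{ab}). \tag{8}$$
Once the numbers $\hat P(H_{ab})$ are tabulated, Step 3 is a longest-path problem in an acyclic graph. It takes $O(K^2)$ operations per round.

### B. Regret Analysis

Write $P$ and $E$ for the true law and mean of one free path. Let $\nu=\mu+q$, a measure of total mass $3$.

**Lemma 3.** *For states $a'\le a<b\le b'$,*
$$P(E_{ab}\,\triangle\, E_{a'b'})\le\frac{\nu((a',a])+\nu((b,b'])}{\omega(a,b)} .$$

*Proof.* We have $P(H_{ab})=h(a,b)$, where
$$h(a,b)=E\min\{1,(X_0-a)_+/(b-a)\}$$
is defined for all real $0\le a<b\le1$. Both $H_{ab}$ and $H_{a'b'}$ are contained in $H_{a'b}$. The probability in the lemma is therefore at most
$$q((a',a])+[h(a',b)-h(a,b)]+[h(a',b)-h(a',b')].$$

For $a<x<b$ we have
$$\frac{b-x}{(b-a)^2}\le\frac{1-x}{(1-a)(b-a)}\le\frac{\kappa(x,a)}{\omega(a,b)},\qquad \frac{x-a}{(b-a)^2}\le\frac{x}{b(b-a)}\le\frac{\kappa(x,b)}{\omega(a,b)} .$$
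Thus $|\partial_ah|$ is at most the density of $\mu$ at $a$ divided by $\omega(a,b)$, and likewise for $|\partial_bh|$. Integrate these bounds, using that $\omega$ does not decrease when the interval grows. ∎

A union bound over all intervals would lose a logarithmic factor. The next lemma avoids this loss. The additional fluctuations come from narrow intervals, and a policy that stakes much reward on narrow intervals already has a large gap.

**Lemma 4.** *Condition on $Z$. There is a random variable $\zeta\ge0$, determined by the paths of Step 2, with $\mathbb E\zeta\lesssim1/K$, such that for all policies $A\subseteq Z$:*

*(i) $\ |\hat Ef(X_A)-V^A|\le\Delta_A/2+\zeta$;*

*(ii) $\ \hat Eg(X_A)\le2Eg(X_A)+\zeta$ for every $g:Z\to[0,1]$.*

*Proof.* We find such a variable for each part and take the larger one.

**(i)** For $1\le\ell<J$, let $\mathcal P_\ell$ be the set of pairs $a<b$ in $Z$ with $\omega(a,b)\ge2^{-\ell}$. Classify these pairs by
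$$\big(\lfloor4^\ell\nu([0,a])\rfloor,\ \lfloor4^\ell\nu([0,b])\rfloor\big),$$
and choose one representative from each nonempty class. Compare a pair and its representative with the smallest interval containing both. By Lemma 3, their events $E_{ab}$ differ with probability at most $2^{1-\ell}$.

Let $\mathcal P_J$ contain all pairs, each being its own representative. Every level $\ell\le J$ has at most $16^{\ell+1}$ representatives.

Let $\mathcal F_\ell$ consist of the indicators of the level-$\ell$ representative events, together with their differences from the level-$(\ell-1)$ indicators. Then $\log|\mathcal F_\ell|\lesssim\ell$. Apply (A4) with $t=u\ell$, and take a union bound over all $\ell$ and all members of $\mathcal F_\ell$. For large $u$, the total failure probability is $\lesssim e^{-u}$. Hence there is a random variable $\Gamma\ge1$ with $\mathbb E\Gamma^2\lesssim1$ such that
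$$|\hat Eg-Eg|\le\Gamma\Big(\frac{\sqrt{\ell\,Eg^2}}{K}+\frac{\ell}{K^2}\Big),\qquad g\in\mathcal F_\ell,\ \ \ell\le J. \tag{9}$$

For a pair $a<b$, put $\beta_{ab}=P(E_{ab})$. Let $j=j_{ab}$ be the first level that contains the pair. Then
$$j_{ab}\le J,\qquad j_{ab}\,\omega(a,b)\le j\,2^{1-j}\le1. \tag{10}$$
Write $\mathbb I(E_{ab})$ as the indicator for its level-$j$ representative plus the successive differences up to level $J$. The first term has second moment at most $\beta_{ab}+2^{1-j}$. The difference at level $\ell$ has second moment at most $6\cdot2^{-\ell}$. Summing (9) and using $J^2\le2K$, we obtain
$$|\hat P(E_{ab})-\beta_{ab}|\lesssim\frac\Gamma K\big(1+\sqrt{j_{ab}\beta_{ab}}\big). \tag{11}$$

Now fix $A$. The sums below run over its consecutive pairs. The weights $w_{ab}=f(b)-f(a)$ are nonnegative and sum to $1$, and $\sum\beta_{ab}\le1$.

For $a<x<b$, continuing until $\{D,b\}$ shows that $V^*(x)\ge f(b)x/b\ge f(b)-(b-x)/b$. Also $V^A(x)=f(b)-w_{ab}(b-x)/(b-a)$. Since $(b-a)/b\le\omega(a,b)$ and $V^*(x)\ge V^A(x)$,
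$$V^*(x)-V^A(x)\ge\frac{b-x}{b-a}\,\big(w_{ab}-\omega(a,b)\big)_+ .$$
Averaging over $q$ gives $\Delta_A\ge\sum\beta_{ab}(w_{ab}-\omega(a,b))_+$. By Jensen's inequality and (10),
$$\sum w_{ab}\sqrt{j_{ab}\beta_{ab}}\le\Big(\sum w_{ab}\,j_{ab}\beta_{ab}\Big)^{1/2}\le\sqrt{J\Delta_A+1}. \tag{12}$$

Combining (8), (11) and (12), for a universal constant $c_3$,
$$|\hat Ef(X_A)-V^A|\le\sup_a|(\hat P-P)(X_0>a)|+\frac{c_3\Gamma}{K}\big(1+\sqrt{J\Delta_A}\big).$$
The supremum has expectation $\lesssim1/K$ by (A5). Finally,
$$\frac{c_3\Gamma\sqrt{J\Delta_A}}{K}\le\frac{\Delta_A}2+\frac{c_3^2\Gamma^2J}{2K^2}.$$
This proves (i).

**(ii)** For any path event $\mathcal E$,
$$\mathbb E\exp\big(K^2[\hat P(\mathcal E)-2P(\mathcal E)]\big)\le\exp\big(K^2(e-3)P(\mathcal E)\big)\le1 .$$
There are at most $3^{|Z|}$ events of the form $\{X_A\in B\}$ with $B\subseteq A\subseteq Z$. The maximum of $\hat P-2P$ over these events is nonnegative. Its expectation is at most $|Z|\log3/K^2\lesssim1/K$. Integrating over the level sets of $g$ proves (ii). ∎

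Generate the outcomes of $F$ in advance, as one independent Bernoulli sequence for each state. Then $U_z(n)$ is defined for all $n$, and it is independent of Steps 1 and 2.

**Lemma 5.** *For a non-terminal state $z$, let $\xi(z)=\sup_n(f(z)-U_z(n))_+$. Then*
$$\mathbb E\,\xi(z)\lesssim\frac1K,\qquad\sum_{n\ge0}\mathbb E\Big(U_z(n)-f(z)-\frac1K\Big)_+\lesssim K .$$

*Proof.* Integrating (A3) gives, for $t\ge0$ and either sign,
$$\mathbb E\big(\pm(\hat f_{z,i}-f(z))-t\big)_+\le2^{-i/2}\exp(-2^{i+1}t^2).$$
The first quantity is therefore at most $\sum_{i\ge0}2^{-i/2}e^{-2(2J-i)_+}\lesssim2^{-J}$. The second is at most
$$1+\sum_{i<2J}2^{i/2}\big(1+\sqrt{2J-i}\big)+\sum_{i\ge2J}2^{i/2}\exp(-2^{i+1-2J})\lesssim2^J. \qquad∎$$

**Theorem 4.** *There is a universal constant $c_4$ such that OSSS has $R(T)\le c_4T^{2/3}$ for every $T$ and every monotone instance $(G,(p_s),f,q)$.*

*Proof.* Steps 1 and 2 cost at most $K+K^2$. Let $A^\circ$ minimize $\Delta_A$ over the policies $A\subseteq Z$. Put $\xi(D)=\xi(G)=0$, and define
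$$\Xi=\hat E\,\xi(X_{A^\circ}),\qquad e_\rho=E\,(U^\rho-f)_+(X_{A_\rho}).$$
In $e_\rho$, the mean is over a fresh path, with $U^\rho$ and $A_\rho$ held fixed. The choice of $A_\rho$ gives
$$\hat Ef(X_{A^\circ})-\Xi\le\hat EU^\rho(X_{A^\circ})\le\hat EU^\rho(X_{A_\rho})\le\hat Ef(X_{A_\rho})+\hat E(U^\rho-f)_+(X_{A_\rho}).$$
Apply Lemma 4(i) to both policies and Lemma 4(ii) to the last term. After rearranging,
$$\Delta_{A_\rho}\le3\Delta_{A^\circ}+6\zeta+2\Xi+4e_\rho .$$

The first three terms have expectation $\lesssim1/K$, by Theorem 3, Lemma 4 and Lemma 5 respectively. For $\Xi$ we use that $\xi$ is independent of Steps 1 and 2.

Given the past, $e_\rho$ is the expected value of $(U^\rho-f)_+$ at the state where round $\rho$ stops. This quantity vanishes if the walk itself reaches $D$ or $G$. For each $z$ and $n$, at most one round stops at $z$ while its count is $n$. By Lemma 5,
$$\sum_\rho\mathbb Ee_\rho\lesssim T/K+(3K+2)K .$$
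Altogether, $R(T)\lesssim K^2+T/K\lesssim T^{2/3}$. ∎

Restarting OSSS on doubling horizons removes the need to know $T$. Theorem 4 and Theorem 2, the latter with $p^C=p^F=1/2$ and $v=1/8$, give the minimax rate.

**Corollary 1.** *For all sufficiently large $T$ and all $G\ge T^{1/3}$, the minimax regret of the monotone GRBP with goal state $G$ lies between two universal positive multiples of $T^{2/3}$.*

## VII. Conclusion

The threshold policies and bounded regret of [1] depend on the terminal action being equally effective in all states. If its success probability is only known to be monotone, the minimax regret on large state spaces is $\Theta(T^{2/3})$. The lower bound holds for a known fair walk with a fixed initial state. The upper bound holds for every unknown birth–death walk and initial distribution. Not knowing the dynamics therefore costs only a constant factor in the worst case. We have not proved upper bounds that match Theorem 2 when $v\to0$ or when $G\ll T^{1/3}$.

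## Appendix: Standard Inequalities

For probability laws $P,P'$, Pinsker's inequality states that $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P,P')/2}$. For any event $\mathcal E$ and any $x,y\in(0,1)$, we also have [12], [14]
$$\mathrm{KL}(P,P')\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2, \tag{A1}$$
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{A2}$$

Let $\bar g$ be the mean of $n$ independent copies of $g$, and let $t>0$. The inequalities of Hoeffding and Bernstein [17] give
$$\Pr\big(\pm(\bar g-Eg)>t\big)\le e^{-2nt^2}\qquad\text{if }0\le g\le1, \tag{A3}$$
$$\Pr\Big(|\bar g-Eg|>\sqrt{2tEg^2/n}+2t/n\Big)\le2e^{-t}\qquad\text{if }|g|\le1. \tag{A4}$$

Let $\hat\Phi_n$ be the empirical distribution function of $n$ independent samples from any distribution function $\Phi$. The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that
$$\Pr\Big(\sup_y|\hat\Phi_n(y)-\Phi(y)|>t\Big)\le2e^{-2nt^2}. \tag{A5}$$
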